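# Sparse optimal solutions with large critical regions in multiparametric linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the right-hand side $b$ of a linear program with $m$ equations is perturbed, the region of support set invariancy grows with the support of the chosen optimal solution. We determine how many positive variables a large region requires in the worst case. The support of any optimal solution $x^*$ can be ordered so that, for every $\kappa\ge1$, its first $O(\kappa m)$ indices carry an optimal solution whose closed critical region contains $Aw$ whenever $x^*\le w\le\kappa x^*$. Hence, for any distribution with mean $b$ on the closed optimal partition region, $O(m/(\alpha\varepsilon))$ variables retain its zonoid region of level $\alpha$ up to the factor $1-\varepsilon$. This order is optimal for $\alpha,\varepsilon\le\frac12$ and large $m$. We also find, up to absolute constants, the worst-case fraction of tolerance retained for every centrally symmetric convex body of at most $m/2$ parameters and every support size above a constant multiple of $m$. The main tool is an asymmetric strengthening of linear-size $\ell_1$ sparsification. The proofs establish existence and do not give a polynomial algorithm.

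**Keywords:** *Linear programming, parametric optimization, tolerance analysis, sparsification.*

## 1 Introduction

Support set invariancy asks for which data an optimal plan can be run with the activities already installed [9]. Hladík [10] described the corresponding critical regions for several parameters. He observed that, under right-hand side perturbation, a nonbasic optimal solution may have a much larger region than an optimal basis. The larger region is paid for by installing more activities. Our aim is to find how many are needed.

Consider the linear program

$$\min\ c^Tx\ \text{ subject to }\ Ax=\delta,\ x\ge0, \tag{P$_\delta$}$$

where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$. We fix a value $\delta=b$ for which an optimum exists, and "optimal" refers to this value unless stated otherwise. Let $\sigma(x):=\{j\mid x_j>0\}$, and let $\mathcal B$ be the union of the supports of all optimal solutions. For an optimal $x$, the following critical regions are used in [10]:

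- **Support set invariancy:** $\Upsilon_1(x)$ and $\Upsilon_3(x)$ consist of those $\delta$ for which (P$_\delta$) has an optimal solution whose support equals $\sigma(x)$, respectively lies in $\sigma(x)$.
- **Optimal partition invariancy:** $\Upsilon_p$ consists of those $\delta$ for which the set $\mathcal B$ is unchanged.

By [10, Theorems 4, 5 and 7],

$$\Upsilon_3(x)=cone\,A_{\sigma(x)},\qquad \Upsilon_1(x)=rel\,int\,\Upsilon_3(x),\qquad cl\,\Upsilon_p=cone\,A_{\mathcal B}. \tag{1}$$

Thus a strictly complementary solution has the largest region, but it may use all $n$ variables. A basis uses only $m$ variables, but it may tolerate no two-sided perturbation at all. For example, if $A=(I\ \ {-I})$, $b=0$ and $c=0$, then $\Upsilon_p=\mathbb R^m$, while every basis gives an orthant.

We describe what happens between these extremes, with bounds that depend neither on $n$ nor on the entries of $A$. Theorem 2 gives a single priority list of activities whose first $O(\kappa m)$ members can replace any plan between $x^*$ and $\kappa x^*$. Theorems 3 and 4 give matching upper and lower bounds for random right-hand sides in $cl\,\Upsilon_p$. Theorem 5 expresses the worst-case tolerance, in the sense of [11, 16], by one geometric invariant of the symmetric parameter set. Theorem 6 transfers the upper bound to the objective function.

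The closest earlier result is due to Reis and Rothvoss [14]. Improving on Talagrand [15], they showed that $\sum_j|a_j^Ty|$ is approximated within a factor $1\pm\eta$, for all $y$, by $O(m/\eta^2)$ reweighted terms. Even with the equations $Ax=b$ preserved, such a symmetric estimate leads only to supports of size $O(\kappa^2m)$. Our Theorem 1 allows errors $\eta$ and $\tau\le\eta$ on the positive and negative parts with $O(m/(\eta\tau))$ terms, and it contains their theorem as the case $\tau=\eta$.

From [14] we take the idea that the volume of a Minkowski difference is separately convex in the lengths of the subtracted segments. We replace volume by the entropic barrier of Bubeck and Eldan [4]. The use of barriers in sparsification goes back to [2], and a variational argument for spectral sparsification under linear constraints appears in [7].

For transportation constraints, sparse flexible designs were obtained from expander graphs in [6]. Quantitative Steinitz theorems [1, 12] concern the related problem of keeping a ball in $\mathbb R^d$ with at most $2d$ points. That exact cardinality is not treated here.

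**Notation**

| | |
|---|---|
| $r_+,\ r_-$ | $\max(r,0)$ and $\max(-r,0)$ |
| $\mathbf 1,\ e_j$ | the vector of ones and the $j$-th unit vector |
| $cone\,A_S$ | the nonnegative combinations of the columns indexed by $S$ |
| $h_U(y)$ | $\max\{y^T\nu : \nu\in U\}$ |
| $\mathbb E[X;\mathcal E]$ | the integral of a random variable $X$ over an event $\mathcal E$ |

The "first $M$" members of a list are those in positions at most $M$.

## 2 Reduction of the support

We remove a quarter of the support at a time. A barrier function controls the error of each step.

### 2.1 The barrier

Let $a_1,\dots,a_N$ span $\mathbb R^m$. For $w=(u,v)\in\mathbb R^N\times\mathbb R^N$ define

$$Q(w):=\Big\{t\in\mathbb R^m\ \Big|\ y^Tt\le\sum_j\big(u_j(a_j^Ty)_++v_j(a_j^Ty)_-\big)\ \ \forall y\in\mathbb R^m\Big\},$$

$$L(w,z):=\log\int_{Q(w)}e^{z^Tt}\,dt,\qquad H(w):=\inf_{z\in\mathbb R^m}L(w,z).$$

The entries of $w$ may be negative, and the value $-\infty$ is allowed.

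**Lemma 1.** *The function $H$ is concave and upper semicontinuous, and $H(\theta w)=H(w)+m\log\theta$ for $\theta>0$. It is finite exactly when $0\in int\,Q(w)$, in particular when $w>0$.*

*If $H(w)$ is finite, then $H$ is differentiable at $w=(u,v)$, with gradient $(p,q)\ge0$. Moreover, there are a subspace $E\subseteq\mathbb R^N$ of codimension at most $m$ and a convex function $R:\mathbb R^N\to[0,\infty]$ with the following properties. For $d\in E$ tending to zero,*

$$H(u+d,v)=H(w)+p^Td-R(d)+o(\|d\|^2). \tag{2}$$

*For every $J\subseteq\{1,\dots,N\}$, every $T>0$ and a standard Gaussian vector $\xi$ in the coordinate subspace $\mathbb R^J$,*

$$\mathbb E\big[R(s\xi);\|\xi\|\le T\big]\le\frac{s^2}2\sum_{j\in J}p_jq_j+o(s^2)\qquad(s\to0). \tag{3}$$

*Proof.* The hyperplanes $a_j^Ty=0$, $a_j\neq0$, cut $\mathbb R^m$ into pointed cones. On each of them the inequality defining $Q(w)$ is linear in $y$, so it suffices to impose it on the extreme rays. Hence $Q(w)$ is a polytope given by a fixed finite set of distinct unit normals, with right-hand sides linear in $w$.

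The integral of a continuous function over $Q(w)$ is therefore continuous in $w$. It is continuously differentiable wherever $Q(w)$ has nonempty interior. Indeed, by Fubini's theorem its derivative with respect to one right-hand side is the $(m-1)$-dimensional integral over the corresponding face. This integral varies continuously, because no two bounding hyperplanes coincide.

The set $\{(w,t)\mid t\in Q(w)\}$ is convex, and marginals of log-concave functions are log-concave [13]. So each $L(\cdot,z)$ is concave and upper semicontinuous, and the infimum $H$ inherits both properties. The scaling rule follows from $Q(\theta w)=\theta Q(w)$.

If $0\notin int\,Q(w)$, take $z\ne0$ with $z^Tt\le0$ on $Q(w)$. Then $L(w,sz)\to-\infty$ as $s\to\infty$. If $0\in int\,Q(w)$, then $L(w,\cdot)$ is coercive and has a minimizer $z^*$. The latter case occurs for $w>0$, since the $a_j$ span $\mathbb R^m$.

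*The expansion (2).* Put $g(w'):=\nabla_zL(w',z^*)$. This is the mean of the density on $Q(w')$ proportional to $e^{z^{*T}t}$. It is differentiable at $w$, and $g(w)=0$. The Hessian of $L$ in $z$ is a covariance matrix, so $L$ is convex in $z$, and uniformly strongly convex near $(w,z^*)$. Consequently, for $w'$ near $w$,

$$H(w')=L(w',z^*)-O(\|g(w')\|^2). \tag{4}$$

Thus $H$ and $L(\cdot,z^*)$ have the same gradient $(p,q)$ at $w$. It is nonnegative because $Q$ increases with $w$. Let $E$ be the kernel of the derivative of $g$ with respect to $u$, and put

$$R(d):=L(w,z^*)+p^Td-L\big((u+d,v),z^*\big).$$

This function is convex and nonnegative, and (4) gives (2).

*The estimate (3).* Put $\zeta_j:=a_j^Tz^*$. Since $Q(u+se_j,v-se_j)=Q(w)+sa_j$, we have

$$p_j-q_j=\zeta_j. \tag{5}$$

Define

$$\Phi(d):=e^{p^Td-R(d)}=e^{-H(w)}\int_{Q(u+d,v)}e^{z^{*T}t}\,dt,\qquad \phi_j(r):=\int_0^re^{\zeta_js}\,ds.$$

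We claim that, with the other coordinates fixed, $\Phi$ is a convex function of $\phi_j(d_j)$. This is trivial if $a_j=0$. Otherwise fix a value $\bar d_j$ and let $\bar Q$ be the corresponding polytope. For $d_j\le\bar d_j$, the definition of $Q$ gives

$$Q(u+d,v)=\{t\mid t+[0,\bar d_j-d_j]\,a_j\subseteq\bar Q\}.$$

A chord $t^0+[r,\bar d_j]\,a_j$ of $\bar Q$ is therefore replaced by $t^0+[r,d_j]\,a_j$, or disappears. Its contribution to the integral is a positive multiple of $(\phi_j(d_j)-\phi_j(r))_+$. Integrating over the chords proves the claim, since $\bar d_j$ was arbitrary.

For $j\in J$ we have $\mathbb E\,\phi_j(s\xi_j)=\phi_j(s^2\zeta_j/2)$. Jensen's inequality, applied to one coordinate at a time, yields

$$\mathbb E\,\Phi(s\xi)\ge\Phi\Big(\frac{s^2}2\sum_{j\in J}\zeta_je_j\Big)=1+\frac{s^2}2\sum_{j\in J}p_j\zeta_j+o(s^2).$$

Subtract this from $\mathbb E\,e^{sp^T\xi}=1+\frac{s^2}2\sum_{j\in J}p_j^2+o(s^2)$ and use (5). We obtain

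$$\mathbb E\Big[e^{sp^T\xi}\big(1-e^{-R(s\xi)}\big)\Big]\le\frac{s^2}2\sum_{j\in J}p_jq_j+o(s^2).$$

The integrand is nonnegative, and on $\|\xi\|\le T$ it equals $(1+o(1))R(s\xi)$ uniformly. This proves (3). $\square$

The bound (3) involves the product $p_jq_j$, so one factor may be large when the other is small. This is the source of the gain over the symmetric estimate.

### 2.2 Removing a quarter of the support

**Lemma 2.** *Let $a_1,\dots,a_N\in\mathbb R^m$. Let $k\ge1$, and let $\eta_i,\tau_i\in(0,1]$, $i=1,\dots,k$, satisfy*

$$\sum_{i=1}^k\frac1{\sqrt{\eta_i\tau_i}}\le\frac16\sqrt{\frac Nm}. \tag{6}$$

*Then there is $h\in[-1,1]^N$ with $\sum_jh_ja_j=0$ and at least $N/4$ entries equal to $-1$, such that for all $i$ and $y$,*

$$\Big|\sum_jh_j(a_j^Ty)_+\Big|\le3\sum_j\big(\eta_i(a_j^Ty)_++\tau_i(a_j^Ty)_-\big). \tag{7}$$

*Proof.* If all $a_j$ vanish, take $h=-\mathbf 1$. Otherwise we may assume that they span $\mathbb R^m$, because (6) remains true when $m$ decreases.

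For $\theta\in[1,3]^k$ write $w^{i\pm}:=(\theta_i\eta_i\mathbf 1\pm h,\ \theta_i\tau_i\mathbf 1)$. Maximize

$$G(h,\theta):=\frac mN\|h\|^2+\sum_{i=1}^k\Big(\frac{H(w^{i+})+H(w^{i-})}2-H(\eta_i\mathbf 1,\tau_i\mathbf 1)-2m\log\theta_i\Big)$$

over $\theta\in[1,3]^k$ and $h\in[-1,1]^N$ with $\sum_jh_ja_j=0$. A maximizer $(h,\theta)$ exists by upper semicontinuity, and its value is at least $G(0,\mathbf 1)=0$. So all $H(w^{i\pm})$ are finite. Hence $0\in Q(w^{i\pm})$, which implies (7).

By concavity and scaling, the $i$-th summand of $G$ is at most $-m\log\theta_i$. The first term is at most $m$. Therefore $\log\theta_i\le1$, and each $\theta_i$ can be increased within its range. Let $p^{i\pm},q^{i\pm},E^{i\pm},R^{i\pm}$ be given by Lemma 1 at $w^{i\pm}$. The condition $\partial G/\partial\theta_i\le0$ gives

$$\frac12\sum_\pm\sum_j\big(\eta_ip_j^{i\pm}+\tau_iq_j^{i\pm}\big)\le2m.$$

Put $\gamma_j:=\sum_{i,\pm}(p_j^{i\pm}q_j^{i\pm})^{1/2}$. The inequality of arithmetic and geometric means and (6) show that

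$$\sum_j\gamma_j\le2m\sum_i\frac1{\sqrt{\eta_i\tau_i}}\le\frac13\sqrt{mN}.$$

Thus at most $N/3$ indices have $\gamma_j>\sqrt{m/N}$. It remains to bound the size of

$$J:=\{j\mid |h_j|<1,\ \gamma_j\le\sqrt{m/N}\}.$$

Let $V$ be the space of $d\in\mathbb R^J$ that satisfy $\sum_jd_ja_j=0$ and belong to every $E^{i\pm}$. Then $\dim V\ge|J|-3km$. For small $d\in V$ the point $(h+d,\theta)$ is feasible. By (2), there is a linear function $\Lambda$ such that

$$0\ge G(h+d,\theta)-G(h,\theta)=\Lambda(d)+\frac mN\|d\|^2-\frac12\sum_{i,\pm}R^{i\pm}(\pm d)+o(\|d\|^2). \tag{8}$$

Let $\xi$ be standard Gaussian in $\mathbb R^J$, and let $\Pi$ be the orthogonal projection onto $V$. The reflection $\xi\mapsto2\Pi\xi-\xi$ preserves the distribution and the norm of $\xi$. Since $\Pi\xi$ is the midpoint of $\xi$ and its reflection, convexity and symmetry give

$$\mathbb E\big[R^{i\pm}(\pm s\Pi\xi);\|\xi\|\le T\big]\le\mathbb E\big[R^{i\pm}(s\xi);\|\xi\|\le T\big].$$

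Substitute $d=s\Pi\xi$ in (8) and integrate over $\|\xi\|\le T$. The linear term vanishes. Apply (3), divide by $s^2$, and let first $s\to0$ and then $T\to\infty$. The result is

$$\frac mN\dim V\le\frac14\sum_{j\in J}\sum_{i,\pm}p_j^{i\pm}q_j^{i\pm}\le\frac14\sum_{j\in J}\gamma_j^2\le\frac mN\cdot\frac{|J|}4.$$

Hence $|J|\le4km$. By (6) we have $k^2m\le N/36$, so $|J|\le N/9$.

Altogether, fewer than $N/2$ entries of $h$ lie in $(-1,1)$. One of $h$ and $-h$ therefore has at least $N/4$ entries equal to $-1$. $\square$

### 2.3 Asymmetric sparsification

We return to the columns of $A$. For $x\ge0$ put

$$f_x^+(y):=\sum_jx_j(a_j^Ty)_+,\qquad f_x^-(y):=\sum_jx_j(a_j^Ty)_-.$$

From now on $K:=3600^2$ and $C:=8K$.

**Theorem 1.** *Let $x^*\ge0$ and $0<\eta\le1$. There are nonnegative vectors $x^0,x^1,\dots$ with $Ax^i=Ax^*$ and $\sigma(x^0)\subseteq\sigma(x^1)\subseteq\dots\subseteq\sigma(x^*)$ such that $|\sigma(x^i)|\le K2^im/\eta^2$ and*

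$$\big|f^+_{x^i}(y)-f^+_{x^*}(y)\big|\le\eta\big(f^+_{x^*}(y)+2^{-i}f^-_{x^*}(y)\big)\qquad\forall y\in\mathbb R^m. \tag{9}$$

*Proof.* Put $M_i:=K2^im/\eta^2$ and start with $x:=x^*$. While $N:=|\sigma(x)|>M_0$, apply Lemma 2 to the vectors $x_ja_j$, $j\in\sigma(x)$. Use one pair for each $i\ge0$ with $M_i<N$, namely

$$(\eta_i,\tau_i):=(\eta\omega_i,\ 2^{-i}\eta\omega_i),\qquad\omega_i:=\frac1{90}\Big(\frac{M_i}N\Big)^{1/4}.$$

Condition (6) holds, since

$$\sum_i\frac1{\sqrt{\eta_i\tau_i}}=\frac1{40}\sqrt{\frac Nm}\ \sum_i\Big(\frac{M_i}N\Big)^{1/4}\le\frac{\sqrt{N/m}}{40(1-2^{-1/4})}<\frac16\sqrt{\frac Nm}.$$

Replace each $x_j$ by $(1+h_j)x_j$. This preserves $Ax$ and removes at least a quarter of the support. Let $x^i$ be the first iterate whose support has size at most $M_i$. These supports are nested as required.

Fix $i$ and $y$, and let $\omega^{(1)},\omega^{(2)},\dots$ be the values of $\omega_i$ in the steps leading to $x^i$. The supports in these steps exceed $M_i$ and decrease geometrically, so

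$$\sum_t\omega^{(t)}\le\frac1{90\,(1-(3/4)^{1/4})}<\frac16.$$

Write $F_x:=f_x^+(y)+2^{-i}f_x^-(y)$. The difference $f_x^+(y)-f_x^-(y)=y^TAx$ is constant. Thus in step $t$ both terms change by the same amount, whose absolute value is at most $3\eta\omega^{(t)}F_x$ by (7). In particular, $F_x$ grows by a factor of at most $1+6\omega^{(t)}$. The total change of $f_x^+(y)$ is therefore bounded by

$$\sum_t3\eta\omega^{(t)}\prod_{s<t}(1+6\omega^{(s)})\,F_{x^*}=\frac\eta2\Big(\prod_t(1+6\omega^{(t)})-1\Big)F_{x^*}\le\frac{e-1}2\,\eta F_{x^*}.$$

This proves (9). $\square$

## 3 Right-hand side perturbation

### 3.1 Support set invariancy

**Theorem 2.** *Let $x^*$ be any optimal solution. Then $\sigma(x^*)$ has an ordering with the following property. For every $\kappa\ge1$ there is an optimal solution $x$, supported on the first $C\kappa m$ indices, such that*

$$\{Aw\mid x^*\le w\le\kappa x^*\}\subseteq\Upsilon_3(x). \tag{10}$$

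*Proof.* Apply Theorem 1 with $\eta=\frac12$. List $\sigma(x^0)$ first, then $\sigma(x^1)\setminus\sigma(x^0)$, and so on. Given $\kappa$, choose $i\ge0$ with $\kappa\le2^i<2\kappa$ and put $x:=x^i$. Then $|\sigma(x)|\le C\kappa m$. The vector $x$ is feasible and $\sigma(x)\subseteq\sigma(x^*)$, so it is optimal by complementary slackness.

Suppose that $a_j^Ty\le0$ for all $j\in\sigma(x)$. Then $f_x^+(y)=0$, and (9) gives $2^if^+_{x^*}(y)\le f^-_{x^*}(y)$. For $x^*\le w\le\kappa x^*$ it follows that

$$y^TAw\le\kappa f^+_{x^*}(y)-f^-_{x^*}(y)\le0.$$

By the Farkas lemma and (1), $Aw\in\Upsilon_3(x)$. $\square$

Since $\Upsilon_3(x)$ is a cone, (10) applies equally to $sx^*\le w\le s\kappa x^*$ for any $s>0$.

### 3.2 Optimal partition invariancy

Next we ask how much of $cl\,\Upsilon_p$ a small support can retain. Let $\mu$ be a probability distribution with a finite mean, and let $0<\alpha\le1$. Its *zonoid region* [8] is

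$$D_\alpha(\mu):=\Big\{\int\delta\,d\mu'(\delta)\ \Big|\ \mu'\text{ is a probability distribution and }\mu'\le\mu/\alpha\Big\}.$$

This convex set contains the conditional mean on every event of probability at least $\alpha$. It is the uncertainty set associated with conditional value-at-risk [3].

**Theorem 3.** *Let $\mu$ be a probability distribution on $cl\,\Upsilon_p$ with mean $b$. Then $\mathcal B$ has an ordering with the following property. For all $\alpha,\varepsilon\in(0,1]$ there is an optimal solution $x$, supported on the first $Cm/(\alpha\varepsilon)$ indices, such that*

$$\varepsilon b+(1-\varepsilon)D_\alpha(\mu)\subseteq\Upsilon_3(x). \tag{11}$$

*Proof.* Fix an enumeration of the linearly independent sets of columns of $A_{\mathcal B}$. By (1) and Carathéodory's theorem, every $\delta\in cl\,\Upsilon_p$ lies in the cone of one of them. The first such set defines $x(\delta)\ge0$ with $Ax(\delta)=\delta$. This map is measurable, and $\|x(\delta)\|=O(\|\delta\|)$.

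The vector $x^*:=\int x(\delta)\,d\mu$ is feasible and supported in $\mathcal B$, hence optimal. Order $\sigma(x^*)$ by Theorem 2 and append the rest of $\mathcal B$. For a probability distribution $\mu'\le\mu/\alpha$, the vector

$$w:=\varepsilon x^*+(1-\varepsilon)\int x(\delta)\,d\mu'$$

satisfies $\varepsilon x^*\le w\le x^*/\alpha$ and $Aw=\varepsilon b+(1-\varepsilon)\int\delta\,d\mu'$. Theorem 2 with $\kappa=1/(\alpha\varepsilon)$ gives (11). $\square$

The dependence on all three quantities is optimal.

**Theorem 4.** *Let $\alpha,\varepsilon\in(0,\frac12]$, and let $m\ge2/(\alpha\varepsilon)$ be even. There are a linear program with $m$ equations and a distribution as in Theorem 3 for which (11) implies $|\sigma(x)|\ge m/(8\alpha\varepsilon)$.*

*Proof.* Put $r:=m/2$. Take the transportation problem with $c=0$ and the $r^2$ columns $(e_i,e_j)\in\mathbb R^r\times\mathbb R^r$. Let $\mu$ be uniform on these columns. Then $b=\mathbf 1/r$, and all columns belong to $\mathcal B$.

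Let $x$ satisfy (11). Fix a source $i$, and let $\Gamma$ be the set of sinks joined to $i$ in $\sigma(x)$. It suffices to show that $|\Gamma|\ge1/(4\alpha\varepsilon)$. This is clear if $|\Gamma|>r/2$.

Otherwise the columns whose sinks lie outside $\Gamma$ have measure at least $\frac12\ge\alpha$, while those with source $i$ have measure $1/r\le\alpha$. So there is a probability distribution $\mu'\le\mu/\alpha$ that avoids the sinks in $\Gamma$ and gives mass $1/(\alpha r^2)$ to each column $(e_i,e_j)$ with $j\notin\Gamma$.

At the corresponding point of (11), the supply of $i$ is at least $(1-\varepsilon)/(2\alpha r)\ge1/(4\alpha r)$. All of it must be sent to $\Gamma$, whose total demand is $\varepsilon|\Gamma|/r$. Hence $|\Gamma|\ge1/(4\alpha\varepsilon)$. $\square$

Taking $\varepsilon=\frac12$ and $\alpha=2/\kappa$ shows that (10) may require $\kappa m/8$ variables whenever $\kappa\ge4$ and $m\ge2\kappa$ is even.

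### 3.3 Tolerance analysis

Let the right-hand side be $b+B\nu$, where $B\in\mathbb R^{m\times l}$. Let $U=-U$ be a compact convex set with nonempty interior in $\mathbb R^l$. Define

$$tol(x):=\sup\{t\ge0\mid b+tBU\subseteq\Upsilon_3(x)\},\qquad tol_p:=\sup\{t\ge0\mid b+tBU\subseteq cl\,\Upsilon_p\}.$$

The point $b$ is relatively interior to both cones, so $\Upsilon_1(x)$ and $\Upsilon_p$ give the same suprema. Always $tol(x)\le tol_p$. The fraction of $tol_p$ that can be guaranteed with about $km$ variables is governed by

$$\rho_k(U):=\sup\ \min_{y\ne0}\ \frac{\mathbb E\max_{i\le k}|y^T\nu_i|}{h_U(y)},$$

where the supremum runs over all joint distributions of $\nu_1,\dots,\nu_k\in U$. This number does not involve the linear program.

**Theorem 5.** *Let $k\ge1$ be an integer.*

1. *If $0<tol_p<\infty$ and $0<\varepsilon<1$, then some optimal solution $x$ satisfies*
$$|\sigma(x)|\le2Ckm/\varepsilon,\qquad tol(x)\ge(1-\varepsilon)\rho_k(U)\,tol_p.$$
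2. *For every $m\ge2l$ there are a linear program with $m$ equations and a matrix $B$, with $0<tol_p<\infty$, such that every optimal $x$ with $|\sigma(x)|\le km$ has $tol(x)\le4\rho_k(U)\,tol_p$.*

*Consequently, for $m\ge2l$ and $k\ge4C$, the fraction of $tol_p$ attainable in the worst case with $km$ positive variables lies between $\rho_k(U)/(16C)$ and $4\rho_k(U)$.*

*Proof.* 1. Scale $B$ so that $tol_p=1$. Fix $0<\rho<\rho_k(U)$ and a joint distribution whose ratio is at least $\rho$. Let $\mu_0$ be the average of the distributions of the $2k$ vectors $\pm\nu_i$. Its mean is zero.

For a given $y$, select among these vectors the first one maximizing $y^T\nu$. The distribution of the selected vector is at most $2k\mu_0$. Its mean $\bar\nu$ thus belongs to $D_{1/(2k)}(\mu_0)$, and $y^T\bar\nu\ge\rho h_U(y)$. By separation, $\rho U\subseteq cl\,D_{1/(2k)}(\mu_0)$.

Apply Theorem 3, with $\alpha=1/(2k)$, to the image of $\mu_0$ under $\nu\mapsto b+B\nu$. Since $\Upsilon_3(x)$ is closed, we get $tol(x)\ge(1-\varepsilon)\rho$ with a support of the stated size. There are only finitely many supports, so we may let $\rho$ tend to $\rho_k(U)$.

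2\. Put $r:=m-l\ge m/2$. Choose a finite symmetric set $V\subseteq U$ with $\frac34U\subseteq conv\,V$. Take the columns $(e_i,\nu)$ for $i\le r$ and $\nu\in V$, and put $c:=0$, $b:=(\mathbf 1/r,0)$ and $B\nu:=(0,\nu)$. Equal weights on all columns give an optimal solution, so $\frac34\le tol_p\le1$.

For an optimal $x$ with $|\sigma(x)|\le km$, let $V_i$ be the set of those $\nu$ for which the column $(e_i,\nu)$ is used. By (1),

$$tol(x)\,U\subseteq\frac1r\sum_{i=1}^rconv\,V_i.$$

Split each $V_i$ into $\lceil|V_i|/k\rceil$ groups of at most $k$ vectors. There are at most $m+r\le3r$ groups. Let $\nu_1,\dots,\nu_k$ list a uniformly random group, with repetitions if needed. For every $y$,

$$tol(x)\,h_U(y)\le\frac1r\sum_{i=1}^r\max_{\nu\in V_i}|y^T\nu|\le3\,\mathbb E\max_{i\le k}|y^T\nu_i|.$$

Hence $tol(x)\le3\rho_k(U)\le4\rho_k(U)\,tol_p$.

For the last statement, use part 1 with $\varepsilon=\frac12$ and with $k':=\lfloor k/(4C)\rfloor$ in place of $k$. We have $k\le8Ck'$. Splitting a $k$-tuple into at most $8C$ groups of size at most $k'$, and choosing one at random, shows that $\rho_k(U)\le8C\rho_{k'}(U)$. $\square$

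### 3.4 Examples and a remark

**Example 1.** We compute $\rho_k$ for three usual parameter sets.

1. (Box) Let $U=[-1,1]^l$ and $s:=\min\{l,\lfloor\log_22k\rfloor\}$. Split the coordinates into $s$ blocks of size at most $2l/s$. Take a uniformly random sign vector and all vectors obtained from it by changing the signs of whole blocks. Up to sign, there are $2^{s-1}\le k$ of them. Khintchine's inequality gives
$$\mathbb E\max_i|y^T\nu_i|\ge\sum_{\text{blocks }I}\frac{\|y_I\|_2}{\sqrt2}\ge\frac12\sqrt{\frac sl}\,\|y\|_1.$$
Conversely, for fixed $\nu_i$ and a uniformly random sign vector $y$, the subgaussian maximal inequality gives
$$\mathbb E_y\max_i|y^T\nu_i|\le\sqrt{2\log2k}\ \max_i\|\nu_i\|_2. \tag{12}$$
Here $h_U(y)=l$ and $\|\nu_i\|_2\le\sqrt l$. So $\rho_k(U)$ has order $\min\{1,\sqrt{\log(2k)/l}\}$.

2. (Euclidean ball) The order is the same. The upper bound follows from (12), now with $h_U(y)=\sqrt l$ and $\|\nu_i\|_2\le1$. For the lower bound, divide the preceding vectors by $\sqrt l$ and apply a uniformly random orthogonal matrix $O$. Then use $\mathbb E\|O^Ty\|_1\ge\sqrt{2l/\pi}\,\|y\|_2$.

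3. (Cross-polytope) Let $U=\{\nu\mid\|\nu\|_1\le1\}$. A random set of $\min\{k,l\}$ coordinate vectors shows that $\rho_k(U)\ge\min\{1,k/l\}$. Averaging over $y=e_1,\dots,e_l$ gives $\rho_k(U)\le k/l$. Hence $\rho_k(U)=\min\{1,k/l\}$.

Thus, for $m\ge2l$, keeping half of the tolerance needs $2^{\Theta(l)}m$ variables in the worst case for a box or a ball with $l$ large. For the cross-polytope it needs $\Theta(lm)$.

**Example 2.** Consider a complete transportation network with $m$ nodes, zero costs, and arbitrary supply and demand vectors $s$ and $d$, each of total one. Put $x^*:=sd^T$ and let $\beta\ge1$. If a demand $d'$ has total one and $0\le d'\le\beta d$, then

$$\varepsilon x^*\le s\big(\varepsilon d+(1-\varepsilon)d'\big)^T\le\beta x^*.$$

By Theorem 2, one set of at most $C\beta m/\varepsilon$ routes can deliver at least $(1-\varepsilon)d'_j$ to every customer $j$, for every such $d'$. This is the kind of guarantee obtained from expanders in [6]. Theorem 2 provides it for an arbitrary constraint matrix.

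**Remark 1.** Let $A$ be the incidence matrix of a directed graph on $m$ vertices with arc weights $x^*$. Suppose that the weights of the two directions of every cut differ by a factor of at most $\beta\ge1$. For an indicator vector $y$, these weights are $f^+_{x^*}(y)$ and $f^-_{x^*}(y)$. Theorem 1 with $\beta\le2^i<2\beta$ preserves all directed cuts within a factor $1\pm2\eta$, using $O(\beta m/\eta^2)$ reweighted arcs. This removes the logarithmic factors from the size bound in [5].

## 4 Objective function perturbation

Now fix the right-hand side $b$ and let the objective vector $\lambda$ vary around $c$. Let $x^*$ be optimal for $c$, and put $Z:=\{j\mid x_j^*=0\}$ and $d:=n-\operatorname{rank}A$. For $S\subseteq Z$, let $\Upsilon^S$ be the set of $\lambda$ for which $x^*$ solves

$$\min\ \lambda^Tx\ \text{ subject to }\ Ax=b,\ x_S\ge0.$$

The set $\Upsilon^Z$ is the region of support set invariancy described in [10, Theorem 1]. At a highly degenerate solution, $|Z|$ is much larger than $d$. A few of the binding constraints then certify optimality on a large part of this region.

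**Theorem 6.** *Let $\mu$ be a probability distribution on $\Upsilon^Z$ with mean $c$. Then $Z$ has an ordering such that, for all $\alpha,\varepsilon\in(0,1]$, the set $S$ of its first $Cd/(\alpha\varepsilon)$ indices satisfies*

$$\varepsilon c+(1-\varepsilon)D_\alpha(\mu)\subseteq\Upsilon^S.$$

*Proof.* The case $d=0$ is trivial. Otherwise let the rows of $W\in\mathbb R^{d\times n}$ form a basis of the kernel of $A$. By duality,

$$\Upsilon^S=\{A^Ty+s\mid y\in\mathbb R^m,\ s\ge0,\ \sigma(s)\subseteq S\}=\{\lambda\mid W\lambda\in cone\,W_S\}.$$

As in the proof of Theorem 3, choose an integrable $s(\lambda)\ge0$, supported in $Z$, with $Ws(\lambda)=W\lambda$. Put $s^*:=\int s(\lambda)\,d\mu$. For each point $\lambda'$ of $\varepsilon c+(1-\varepsilon)D_\alpha(\mu)$, the same proof gives a vector $w$ with $Ww=W\lambda'$ and $\varepsilon s^*\le w\le s^*/\alpha$. Now apply Theorem 2 to the matrix $W$, the zero objective, the solution $s^*$ and $\kappa=1/(\alpha\varepsilon)$. $\square$

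## 5 Concluding remarks

The advantage of nonbasic solutions noted in [10] can be obtained with a number of positive variables that is independent of $n$. In the worst case this number is proportional to $m$ and to the ratio $\kappa$ within which the activity levels may vary. For symmetric tolerance analysis with $m\ge2l$ and supports above a constant multiple of $m$, Theorem 5 shows that no linear program is worse, by more than a constant factor, than the simple block program in its proof.

The constant $C$ is large, and we have not tried to reduce it. The proof of Lemma 2 maximizes a nonconcave function, so it gives no efficient procedure. Whether the ordering in Theorem 2 can be found in polynomial time is left open.
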